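# The Price of Banded Matrix Factorization: A sharp approximation threshold for private training

Claude

*Autonomous unpublished manuscript*

## Abstract

Banded matrix factorization (BandMF) correlates the noise in differentially private training through a matrix with $b$ bands. The sensitivity of such a matrix is easy to compute when each user's participations are at least $b$ steps apart. We ask what this restriction can cost, and whether another efficient method could cost less. Over $k$ epochs, the worst-case ratio between the squared errors of the best banded and the best unrestricted mechanism is $\Theta(\min\{k,b/\log b\})$. Over all run lengths it is $(1+o(1))\,b/(2\ln b)$. Unless P = NP, no polynomial-time choice of mechanism guarantees a ratio below $b/(2\ln 2b)$, in any model dimension. For long runs, BandMF is therefore an optimal approximation algorithm, including the leading constant. A nearly identical lower bound holds for all efficient zCDP algorithms on scalar streams at high privacy. For short runs the conclusion reverses: an efficient non-banded program has ratio $\sqrt k$.

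## 1 Introduction

We study matrix factorization (MF) mechanisms for private training. Such a mechanism adds noise $C^{-1}z$ to a stream $x$ of $n$ gradients. The matrix $C$ is chosen to minimize the error on a workload $Ax$, which describes the optimizer.

For **cross-device federated learning**, Choquette-Choo et al. [1] introduced $b$-min-sep-participation, under which a device may contribute to any set of steps that are at least $b$ apart. Sensitivity is then a maximum over exponentially many patterns. They made the optimization tractable by requiring $C$ to have $b$ bands, and found numerically that little is lost on prefix sums.

Bandedness was thus adopted for a computational reason. This suggests a question that does not seem to have been asked: *how good is BandMF as an approximation algorithm, and could any other tractable family do better?*

**Theorem 1** (Informal version of Theorems 2, 3 and 5). *On every workload, the squared error of the best $b$-banded mechanism is at most $(1+o(1))\,b/(2\ln b)$ times the optimum, and this is tight. Guaranteeing any ratio below $b/(2\ln 2b)$ is NP-hard.*

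**Contributions for banded matrices.** Every MF mechanism can be replaced by a banded one that has no more noise in any direction. The squared sensitivity grows by at most the factor above, and by at most the number of epochs $k$ (Sec. 3). Both bounds are asymptotically attained. A loss of order $b/\log b$ occurs even for a time-invariant linear optimizer (Sec. 4).

**Contributions for efficient algorithms.** We prove the matching hardness result for computing sensitivity and for choosing an MF mechanism. We then extend it to algorithms that may be nonlinear, biased and non-Gaussian. When there are few epochs, we show that bandedness can be improved on efficiently (Sec. 5).

**Related work.** Min-sep sensitivity has a closed form for Toeplitz matrices with nonnegative, nonincreasing coefficients [3]. This underlies the main alternatives to BandMF [4, 5, 6]. Kalinin et al. [5] determine the optimal order of error for SGD workloads and conjecture, in that setting, that $b$ bands always suffice. For prefix sums with $b=1$, a diagonal matrix is optimal [6]. We know of no earlier approximation guarantee for general workloads with $b>1$.

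For $b=1$ and scalar gradients, sensitivity is NP-hard to compute [2]. In that case the little Grothendieck inequality gives a factor $\pi/2$ (see [7]), which is NP-hard to improve [12]. That hardness disappears in high dimension, where the $b=1$ problem is a semidefinite program. Ours holds in every dimension.

Our tools have the following origins.

- The Gaussian argument of Sec. 3 follows the proofs of the little Grothendieck inequality and its cotype variants [7]. Related roundings appear in kernel clustering [8], and a $(\log b)/b$ guarantee is known for constraint problems with alphabet size $b$ [9].
- Random constructions in the norms of Sec. 4 were used for Bell inequalities [10].
- The Label Cover reduction and its decoding follow [11, 12], with a different, dimension-free test.
- Turning approximate optimization into approximate membership is an idea of [14]. We implement it with [13].
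- The extension to arbitrary algorithms combines a random shift [15] with a $\chi^2$ bound on covariance, as in [16].
- The $\sqrt k$ bound parallels one for sparse PCA [17].

## 2 Matrix Factorization, Sensitivity, and Approximation Ratios

**Participation and sensitivity.** Let $\Pi_b$ consist of the subsets of $[n]$ whose elements differ pairwise by at least $b$. We call them patterns, and put $k=\lceil n/b\rceil$. Let $C$ have columns $c_1,\dots,c_n$, and let $X=C^\top C$.

In model dimension $d$, the sensitivity is the maximum of $\|CU\|_F$ over $U\in\mathbb R^{n\times d}$ whose rows have norm at most 1 and vanish outside some pattern. We write it as $\operatorname{sens}(C)$ or $\operatorname{sens}(X)$. By duality, with $Q$ ranging over matrices with $d$ columns,

$$\operatorname{sens}(C)=\max_{\|Q\|_F\le1}\ \max_{\pi\in\Pi_b}\ \sum_{t\in\pi}\|Q^\top c_t\|. \tag{1}$$

The function $\operatorname{sens}^2(X)$ is convex, homogeneous, monotone in the semidefinite order, and nondecreasing in $d$.

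Call $X$ *$b$-banded* if $X_{st}=0$ whenever $|s-t|\ge b$. Choosing the rows of $U$ with random signs gives

$$\operatorname{sens}^2(X)\ \ge\ \max_{\pi\in\Pi_b}\sum_{t\in\pi}X_{tt}, \tag{2}$$

with equality when $X$ is $b$-banded. A $b$-banded $X\succ0$ has a $b$-banded lower-triangular factor $C$ [1, Prop. 4.1].

**Optimizing factorizations.** At $\rho$-zCDP, the total squared error per model coordinate is $\mathcal L_A(X)/(2\rho)$, where
$$\mathcal L_A(X)=\operatorname{sens}^2(X)\,\operatorname{tr}(AX^{-1}A^\top).$$

**Problem 1.** Minimize $\mathcal L_A(X)$ over $X\succ0$. We denote the infimum by $\mathrm{OPT}(A)$, and the infimum over $b$-banded $X$ by $\mathrm{BAND}(A)$.

We do not impose the equal column norms that [1] uses by default. Taking $X=C^\top C+\varepsilon I$ shows that $\mathrm{OPT}(A)\le \operatorname{sens}^2(C)\|B\|_F^2$ for every factorization $A=BC$.

Only $A^\top A$ matters, so our examples may be rectangular. Replacing $A$ by a triangular factor of $A^\top A+\varepsilon I$ gives an invertible lower-triangular workload. This does not decrease BAND, and changes OPT arbitrarily little.

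**Efficient algorithms.** A matrix can be used privately only once its noise is calibrated, so we ask for calibrated output.

**Definition 1.** An *$\alpha$-designer* is a polynomial-time algorithm that maps a rational, invertible, lower-triangular $A$ to a rational $X\succ0$ with $\operatorname{sens}(X)\le1$ and $\operatorname{tr}(AX^{-1}A^\top)\le\alpha\,\mathrm{OPT}(A)$.

For $v\ge0$, the constraint $\max_\pi\sum_{t\in\pi}v_t\le z$ is equivalent to the existence of $f$ with

$$f_t\ge f_{t+1},\quad f_t\ge v_t+f_{t+b}\quad(t\le n),\qquad f_t=0\quad(t>n),\qquad f_1\le z. \tag{3}$$

This is the dynamic program of [1] written as inequalities. Hence BAND is a semidefinite program. Adding the constraint $X\succeq(\eta/n)I$ costs a factor of at most $1/(1-\eta)$, so the ellipsoid method solves it to any fixed relative accuracy in polynomial time.

## 3 Replacing a Mechanism by a Banded One

Let $\mu_j=\mathbb E\max_{i\le j}|g_i|$ for independent standard Gaussians $g_i$, and define

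$$H_\ell=\sum_{j=1}^{\ell}\mu_j^{-2},\qquad \Gamma_b=\min_{1\le\ell\le b}H_\ell\Big(2+\sqrt{b/\ell}\Big)^2 .$$

Since $\mu_j^2\sim2\ln j$, we have $H_\ell\sim\ell/(2\ln\ell)$. Taking $\ell=\lceil b/\ln b\rceil$ gives $\Gamma_b\le(1+o(1))\,b/(2\ln b)$.

**Theorem 2.** *For every $X\succeq0$ there is a $b$-banded $Y\succeq X$ such that, in every dimension,*
$$\operatorname{sens}^2(Y)\le\min\{k,\Gamma_b\}\operatorname{sens}^2(X).$$
*Consequently $\mathrm{BAND}(A)\le\min\{k,\Gamma_b\}\,\mathrm{OPT}(A)$ for every workload.*

The idea is that, by duality, a banded matrix also protects against a fictitious user who spreads one participation over nearby steps in orthogonal directions. We round this user to a real one by projecting onto a Gaussian vector and keeping the largest coordinate in each short interval. Spreading gains a factor of at most $b$, and selecting the largest coordinate recovers $2\ln b$ of it.

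The other widely used tractable family cannot gain more than a constant over banded matrices, on any workload.

**Proposition 3.1.** *Let $n=kb$, and let $C$ be lower-triangular Toeplitz with nonnegative, nonincreasing coefficients. There is a $b$-banded $Y\succeq C^\top C$ with $\operatorname{sens}(Y)\le(1+\sqrt3)\operatorname{sens}(C)$.*

Both results are proved in App. A.

## 4 Workloads on Which Banded Matrices Lose

**Theorem 3.** *The following hold in every dimension $d$.*

*(a) If $2\le m\le b$, $r\ge 1$ and $n\ge rm+(r-1)(b-1)$, some workload satisfies*
$$\frac{\mathrm{BAND}(A)}{\mathrm{OPT}(A)}\ \ge\ \frac{r(m-1)}{\big(\sqrt m+\sqrt r\,(1+\sqrt{2\ln m})\big)^2}.$$

*(b) For every even $b$ there are an $n$ and a lower-triangular Toeplitz workload with unit diagonal for which the ratio is $\Omega(b/\log 2b)$.*

Take $n=kb$ in part (a). The choice $m=b$, $r=\lceil k/2\rceil$ gives a ratio of $\Omega(\min\{k,b/\log b\})$. It gives $(1-o(1))\,b/(2\ln b)$ when $b\to\infty$ and $k\ln b/b\to\infty$. For fixed $k$, the choice $r=k$, $m=\lfloor b/k\rfloor$ gives a ratio tending to $k$ as $b\to\infty$. Both constants in Theorem 2 are therefore sharp.

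The workload in (a) rotates each epoch's gradients by an independent random rotation and sums the results. The fictitious user can undo the rotations, while a real user has too few choices to align them. The proofs are in App. B.

## 5 Hardness of Improving on Banded Matrices

Theorem 3 shows that much better mechanisms exist. We now show that they cannot in general be found and calibrated. Fix $b\ge5$ and put
$$\alpha_b=\frac{b}{2\ln 2b}.$$

**Theorem 4.** *Let $1\le\alpha<\alpha_b$. Given a rational $X\succ0$, it is NP-hard to distinguish $\operatorname{sens}^2(X)\le1$ in every dimension from $\operatorname{sens}^2(X)>\alpha$ in every dimension. This holds even if $\|X\|$ and $\|X^{-1}\|$ are $O(n)$.*

This does not yet make Problem 1 hard. A designer chooses its own matrix, and could avoid those whose sensitivity is difficult. However, repeated calls on suitable workloads force it to certify the sensitivity of any given matrix.

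**Theorem 5.** *Let $d$ be any function of $n$. If an $\alpha$-designer exists for some $\alpha<\alpha_b$, then P = NP.*

It follows that BandMF is hard to improve even slightly on the workloads where it is furthest from optimal.

**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$ and a sufficiently large $b$. Unless P = NP, no polynomial-time algorithm both always returns $X\succ 0$ with $\operatorname{sens}(X)\le1$, and achieves $\operatorname{tr}(AX^{-1}A^\top)\le(1-\varepsilon)\mathrm{BAND}(A)$ whenever*
$$\mathrm{BAND}(A)\ge(1-\varepsilon)\frac{b}{2\ln b}\,\mathrm{OPT}(A).$$

Indeed, taking the better of its output and the banded solution would give ratio $(1-\varepsilon+o(1))\,b/(2\ln b)<\alpha_b$.

**Generalization to other private algorithms.** Leaving the MF framework does not remove the obstruction.

**Theorem 6.** *Fix $\rho>0$ and $d=1$. Suppose a randomized polynomial-time algorithm $M(A,x)$ is $\rho$-zCDP under $b$-min-sep-participation, and that*
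$$\mathbb E\|M(A,x)-Ax\|^2\le\alpha\,\mathrm{OPT}(A)/(2\rho)$$
*for all workloads $A$ as in Definition 1 and all $x\in\mathbb Z^n$. If $\alpha<\alpha_b\cdot2\rho/(e^{2\rho}-1)$, then NP $\subseteq$ BPP.*

Here $M$ may see the whole stream at once. The extra factor tends to 1 as $\rho\to0$. It is about $0.78$ at the value $\rho=0.24$ deployed in [1].

**Few epochs.** The hard instances are long runs. For short runs, one can beat the banded ratio by optimizing the bound that [1, Alg. 4] uses for accounting:
$$\mathcal B(X)=\max_{\pi\in\Pi_b}\sum_{s\in\pi}\ \max_{\pi'\in\Pi_b}\sum_{t\in\pi'}|X_{st}|.$$

**Proposition 5.1.** *For $X\succeq 0$ we have $\operatorname{sens}^2(X)\le\mathcal B(X)\le\sqrt k\,\operatorname{sens}^2(X)$. For every $\eta>0$ there is a $(1+\eta)\sqrt k$-designer, even when $b$ is part of the input.*

The proofs are in App. C.

## 6 Discussion and Limitations

For a fixed large separation and arbitrarily long training, banded matrices achieve the best worst-case ratio available in polynomial time, up to a factor $1+o(1)$. When $k\to\infty$ with $k=o(b^2/\log^2b)$, they do not, by Theorem 3 and Proposition 5.1. We leave open whether $\sqrt k$ is the best efficient ratio in that range.

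Our lower bounds concern worst-case workloads. They show that the optimality of $b$ bands cannot extend to all Toeplitz workloads, but they do not decide it for prefix sums or momentum. The leading constants match only as $b\to\infty$. We do not treat amplification by sampling.

## A Analysis for Sec. 3

Let $\mathcal P$ be the set of $p\in\mathbb R^n_{\ge0}$ whose sum over any interval of at most $b$ steps is at most 1.

**Lemma A.1.** *For $y\ge0$, $\max_{p\in\mathcal P}\langle p,y\rangle=\max_{\pi\in\Pi_b}\sum_{t\in\pi}y_t$.*

*Proof.* Indicators of patterns lie in $\mathcal P$. Conversely, given $p\in\mathcal P$, lay half-open intervals of lengths $p_1,\dots,p_n$ end to end. Select $t$ if its interval meets a uniformly shifted copy of $\mathbb Z$. Then $t$ is selected with probability $p_t$. Any $b$ consecutive intervals contain at most one lattice point, so the selected set is a pattern. ∎

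**Lemma A.2.** *Let $(e_t)_{t\in I}$ be orthonormal with $|I|\le\ell$, let $y_t$ be arbitrary vectors, and let $g$ be a standard Gaussian vector. Then*
$$\Big(\sum_{t\in I}\langle y_t,e_t\rangle^2\Big)^{1/2}\le\sqrt{H_\ell}\ \mathbb E\max_{t\in I}|\langle y_t,g\rangle|.$$

*Proof.* Put $x_t=\langle y_t,e_t\rangle$ and $g_t=\langle e_t,g\rangle$. Let $T$ be the first index maximizing $|x_tg_t|$. Reflecting $g$ in $e_t^\perp$ reverses $g_t$, and preserves both $T$ and $\langle y_t,g\rangle-x_tg_t$. Hence
$$\mathbb E\big[\mathbf 1_{T=t}\operatorname{sign}(x_tg_t)\,(\langle y_t,g\rangle-x_tg_t)\big]=0.$$
Summing over $t$ gives
$$\mathbb E\max_t|\langle y_t,g\rangle|\ge\mathbb E\big[\operatorname{sign}(x_Tg_T)\langle y_T,g\rangle\big]=\mathbb E\max_t|x_tg_t|.$$
For every $j$, the right side is at least $\mu_j$ times the $j$-th largest $|x_t|$. Divide by $\mu_j$, square, and sum over $j$. ∎

**Proof of Theorem 2.** *The factor $k$.* Split $[n]$ into $k$ intervals of length at most $b$. Let $Y$ be $k$ times the corresponding block-diagonal part of $X$. Cauchy–Schwarz gives $Y\succeq X$, and (2) gives $\operatorname{sens}^2(Y)\le k\operatorname{sens}^2(X)$.

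*The factor $\Gamma_b$.* It suffices to treat $d=1$, since banded sensitivity does not depend on $d$. Fix $\ell\le b$ and split $[n]$ into consecutive cells of length $\ell$, the last possibly shorter. Minimize $\operatorname{sens}^2(Y)$ over $Y\succeq X$ that are block diagonal on the cells.

By (2) and Lemma A.1, the objective is $\max_{p\in\mathcal P}\sum_tp_tY_{tt}$. Its sublevel sets are compact, so the minimum is attained. Apply the minimax theorem and then semidefinite duality, noting that a large multiple of $I$ is strictly feasible. The minimum equals
$$\max\big\{\langle W,X\rangle:\ W\succeq0,\ p\in\mathcal P,\ W\text{ agrees with }\operatorname{diag}(p)\text{ on each diagonal block}\big\}.$$

Fix a feasible $W=VV^\top$ with $\langle W,X\rangle>0$. The rows $v_t$ of $V$ satisfy $\|v_t\|^2=p_t$ and are orthogonal within each cell. Write $X=C^\top C$. For a standard Gaussian $g$ and a cell $I$, define
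$$Q=\frac{CV}{\|CV\|_F},\qquad y_t=Q^\top c_t,\qquad p(I)=\sum_{t\in I}p_t,\qquad M_I=\max_{t\in I}|\langle y_t,g\rangle|.$$
In each cell, apply Cauchy–Schwarz and then Lemma A.2 with $e_t=v_t/\sqrt{p_t}$, omitting indices with $p_t=0$. This gives
$$\sqrt{\langle W,X\rangle}=\sum_t\langle y_t,v_t\rangle\le\sqrt{H_\ell}\ \mathbb E\sum_I\sqrt{p(I)}\,M_I. \tag{4}$$

For each outcome of $g$, place weight $\sqrt{p(I)}$ on a step of $I$ that attains $M_I$. Consider an interval of at most $b$ steps. The first and last cells that it meets each carry weight at most 1. The cells between them number at most $b/\ell$ and have total $p$-mass at most 1, so they carry weight at most $\sqrt{b/\ell}$.

The weight vector therefore lies in $(2+\sqrt{b/\ell})\mathcal P$. By Lemma A.1 and (1),
$$\sum_I\sqrt{p(I)}\,M_I\le\big(2+\sqrt{b/\ell}\big)\max_\pi\sum_{t\in\pi}|\langle c_t,Qg\rangle|\le\big(2+\sqrt{b/\ell}\big)\operatorname{sens}(C)\,\|Qg\|.$$
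Since $\mathbb E\|Qg\|\le1$, inequality (4) yields $\langle W,X\rangle\le H_\ell(2+\sqrt{b/\ell})^2\operatorname{sens}^2(X)$. Now minimize over $\ell$.

Finally, $Y\succeq X\succ0$ implies $Y^{-1}\preceq X^{-1}$, which gives the statement about workloads. ∎

**Proof of Proposition 3.1.** Cut the coefficient sequence $h$ of $C$ into consecutive pieces $h_0,\dots,h_{k-1}\in\mathbb R^b$, and let $a_j=\|h_j\|_2$. Then $C=\sum_jS^{jb}C_j$, where $S$ is the down-shift and $C_j$ is the $b$-banded lower-triangular Toeplitz matrix with coefficients $h_j$. Omitting zero pieces, Cauchy–Schwarz gives
$$C^\top C\preceq Y:=\Big(\sum_ja_j\Big)\sum_j\frac{C_j^\top C_j}{a_j}.$$
The matrix $Y$ is $b$-banded, with diagonal entries at most $(\sum_ja_j)^2$. Monotonicity gives $a_j\le\|h_{j-1}\|_1/\sqrt b$ for $j\ge1$. Hence
$$\operatorname{sens}(Y)\le\sqrt k\,\big(a_0+\|h\|_1/\sqrt b\big).$$

Let $u$ be the indicator of $\{1,b+1,2b+1,\dots\}$. For $1\le i\le k$, the $i$-th piece of $Cu$ is $h_0+\dots+h_{i-1}$. Its norm is at least $a_0$, and by monotonicity it is also at least $(i/k)\|h\|_1/\sqrt b$. Thus $\operatorname{sens}(C)$ is at least both $\sqrt k\,a_0$ and $\sqrt{k/3}\,\|h\|_1/\sqrt b$. ∎

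## B Analysis for Sec. 4

The next lemma is a version of an inequality of [18] for symmetric summands.

**Lemma B.1.** *For independent symmetric random vectors $\xi_i\in\mathbb R^d$ and $\lambda>0$,*
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_i\xi_i\Big\|\Big)\le\prod_i\mathbb E\cosh(\lambda\|\xi_i\|).$$
*Moreover, if each of $S_1,\dots,S_b$ satisfies $\mathbb E\cosh(\lambda\|S_s\|)\le e^q$, then $\mathbb E\max_s\|S_s\|\le(\ln2b+q)/\lambda$.*

*Proof.* The function $r\mapsto\cosh(\lambda\sqrt r)$ is convex. For fixed $\|x\|$ and $\|y\|$, the average of $\cosh(\lambda\|x\pm y\|)$ is therefore largest when $x$ and $y$ are parallel. It then equals $\cosh(\lambda\|x\|)\cosh(\lambda\|y\|)$. Induction gives the first claim. The second follows from Jensen's inequality and $e^{\lambda\max_s\|S_s\|}\le2\sum_s\cosh(\lambda\|S_s\|)$. ∎

We use the following *block layout*. Place blocks of $m\le b$ active steps, with $b-1$ idle steps between consecutive blocks. All columns at idle steps are zero. On the active steps, a pattern is exactly a choice of at most one step from each block.

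**Proof of Theorem 3(a).** Use $r$ blocks of length $m$. Let $A$ have $m$ rows and equal an orthogonal matrix $O_i$ on block $i$.

A $b$-banded $X$ vanishes between different blocks. By (2),
$$\operatorname{tr}(AXA^\top)=\sum_{t\text{ active}}X_{tt}\le m\operatorname{sens}^2(X).$$
Cauchy–Schwarz gives $\operatorname{tr}(AX^{-1}A^\top)\operatorname{tr}(AXA^\top)\ge\operatorname{tr}(AA^\top)^2=(rm)^2$. Thus $\mathrm{BAND}(A)\ge mr^2$.

For a choice $\pi$ of one column from each block, let $O_\pi$ be the resulting $m\times r$ matrix. The factorization $A=I\cdot A$ gives, in every dimension,
$$\mathrm{OPT}(A)\le m\operatorname{sens}^2(A)\le mr\max_\pi\|O_\pi\|_{\rm op}^2.$$

Choose the $O_i$ independently from Haar measure. The columns of $O_\pi$ are then distributed as the column directions of an $m\times r$ standard Gaussian matrix $G$. A column of $G$ has mean length $\kappa\ge\sqrt{m-1}$, and its length is independent of its direction. Jensen's inequality, the bound $\mathbb E\|G\|_{\rm op}\le\sqrt m+\sqrt r$, and Gaussian concentration give
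$$\mathbb Ee^{\lambda\kappa\|O_\pi\|_{\rm op}}\le\mathbb Ee^{\lambda\|G\|_{\rm op}}\le e^{\lambda(\sqrt m+\sqrt r)+\lambda^2/2}.$$
Sum over the $m^r$ choices of $\pi$ and take $\lambda=\sqrt{2r\ln m}$. We obtain
$$\kappa\,\mathbb E\max_\pi\|O_\pi\|_{\rm op}\le\sqrt m+\sqrt r+\sqrt{2r\ln m}.$$
Some outcome satisfies this bound, which proves (a). ∎

**Proof of Theorem 3(b).** Let $h=b/2$ and define unit vectors
$$c_t=h^{-1/2}(\cos\theta_jt,\ \sin\theta_jt)_{j\le h}\in\mathbb R^b.$$
For $\theta_j=(2j-1)\pi/b$, any $b$ consecutive $c_t$ are orthonormal. Their Gram matrix does not depend on the starting step. We can therefore perturb the angles so that $\theta_1,\dots,\theta_h,\pi$ are rationally independent, while every matrix of $b$ consecutive $c_t$ has squared singular values in $[1/2,2]$.

Set $A_{ts}=\langle c_t,c_s\rangle$ for $s\le t$, and $A_{ts}=0$ otherwise. This matrix is Toeplitz with unit diagonal. Take $n=4rb$, divided into $k=4r$ windows of length $b$.

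*Banded mechanisms.* Let $V$ have columns $c_t$ on windows $1,3,\dots,2r-1$, and let $Z$ have columns $c_t$ on the last $2r$ windows. All their other columns are zero. Then $VV^\top\succeq(r/2)I$ and $rI\preceq ZZ^\top\preceq4rI$. Hence
$$\operatorname{tr}(ZAV^\top)=\operatorname{tr}(ZZ^\top VV^\top)\ge r^2b/2.$$
For $b$-banded $X$, the argument of part (a) gives $\operatorname{tr}(VXV^\top)\le2b\operatorname{sens}^2(X)$. By Cauchy–Schwarz,
$$(r^2b/2)^2\le\operatorname{tr}(ZAX^{-1}A^\top Z^\top)\operatorname{tr}(VXV^\top)\le8rb\,\mathcal L_A(X).$$
Thus $\mathrm{BAND}(A)\ge nk^2/2048$.

*Sensitivity of an interval.* Let $R_\phi$ rotate the $j$-th coordinate plane by $\phi_j$. For $\|Q\|_F\le1$, put $\Phi_Q(\phi)=\max_{s\in[b]}\|Q^\top R_\phi c_s\|$.

For uniform $\phi$, the vector $Q^\top R_\phi c_s$ is a sum of $h$ independent symmetric vectors. The $j$-th has norm at most $\|Q_j\|_F/\sqrt h$, where $Q_j$ consists of the corresponding two rows of $Q$. Lemma B.1 applies with $q=\lambda^2/b$, and optimizing $\lambda$ gives $\mathbb E\Phi_Q\le2\sqrt{\ln(2b)/b}$.

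The functions $\Phi_Q$ and their translates are uniformly bounded and uniformly Lipschitz, over all $Q$ and $d$. By Weyl's equidistribution theorem and Arzelà–Ascoli, their averages along the orbit of $b\theta$ converge uniformly. Put $\delta=3\sqrt{\ln(2b)/b}$. There is then an $N$, independent of $n$ and $d$, such that any $Nb$ consecutive steps contribute at most $N\delta$ to the sum in (1).

For an interval $I$, let $C_I$ have columns $c_t$ on $I$ and zero elsewhere. We have shown that
$$\operatorname{sens}(C_I)\le\delta|I|/b+N.$$

*An unrestricted mechanism.* Stack the $C_I$ over the dyadic intervals of length $2^j$ contained in $[n]$. This level has sensitivity at most $s_j=\sqrt{n/2^j}\,(\delta2^j/b+N)$. Scale level $j$ by $s_j^{-1/2}$ and stack the levels to obtain $C$. Then $\operatorname{sens}^2(C)\le\sum_js_j$.

Row $t$ of $A$ is $\sum_Ic_t^\top C_I$, summed over the binary decomposition of $[1,t]$. So $A=BC$, where each row of $B$ has squared norm at most $\sum_js_j$. Therefore
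$$\mathrm{OPT}(A)\le n\Big(\sum_js_j\Big)^2=O\big(n(\delta k+N\sqrt n)^2\big).$$
For large $n$ this is $O(n\delta^2k^2)$, so the ratio is $\Omega(\delta^{-2})$. ∎

## C Analysis for Sec. 5

### C.1 Hardness of sensitivity

A Label Cover instance consists of a regular graph $(V,E)$ and, for each edge $e$ and each endpoint $v$, a map $\sigma_{e,v}:[R]\to[R']$. A labeling $V\to[R]$ satisfies an edge if the labels of its endpoints have the same image.

**Theorem C.1** (Smooth Label Cover [11], in the form used in [12]). *For all $\zeta,\gamma>0$ there are constants $R,R'$, and a constant $\Delta$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have the following properties.*

1. *For each $v$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\sigma_{e,v}(i)=\sigma_{e,v}(i')$.*
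2. *Every fibre of every $\sigma_{e,v}$ has at most $\Delta$ elements.*
3. *Any $\nu$ fraction of the vertices spans at least a $\nu^2/2$ fraction of the edges.*

Let $\omega_1,\dots,\omega_R$ be independent and uniform on $\{\pm e_1,\dots,\pm e_b\}\subset\mathbb R^b$. For $a=(a_1,\dots,a_R)$ with $a_i\in\mathbb R^d$, put $\|a\|^2=\sum_i\|a_i\|^2$ and
$$F(a)=\mathbb E_\omega\max_{s\in[b]}\Big\|\sum_i\omega_i(s)\,a_i\Big\|,\qquad \tau=\alpha_b^{-1/2}.$$

**Lemma C.2.** *We have $F(a)\le\|a\|$, with equality if only one $a_i$ is nonzero. For every $\varepsilon>0$ there is a $\delta>0$, depending only on $b$ and $\varepsilon$, such that $\max_i\|a_i\|\le\delta\|a\|$ implies $F(a)\le(\tau+\varepsilon)\|a\|$.*

*Proof.* Write $S_s=\sum_i\omega_i(s)a_i$. The inequality $F(a)\le\|a\|$ follows from $\mathbb E\sum_s\|S_s\|^2=\|a\|^2$, and the equality case is immediate.

Now let $\|a\|=1$ and $\|a_i\|\le\delta$ for all $i$. The function $(\cosh x-1)/x^2$ is increasing for $x>0$, so Lemma B.1 gives
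$$\mathbb E\cosh(\lambda\|S_s\|)\le\prod_i\Big(1+\frac{\cosh(\lambda\|a_i\|)-1}{b}\Big)\le\exp\Big(\frac{\cosh(\lambda\delta)-1}{b\delta^2}\Big).$$
The exponent tends to $\lambda^2/(2b)$ as $\delta\to0$. With $\lambda=\sqrt{2b\ln2b}$, the bound on $F(a)$ from Lemma B.1 therefore tends to $\tau$. ∎

**Proof of Theorem 4.** Choose a rational $\varepsilon>0$ with $(1-\varepsilon)/(\tau+5\varepsilon)^2>\alpha$, and take $\delta$ from Lemma C.2. Set, in this order,
$$\beta=\delta\varepsilon,\qquad\zeta=\frac{\varepsilon^8\beta^4}{64},\qquad\Delta=\Delta(\zeta),\qquad h=\frac{16\Delta^2}{(\varepsilon\beta)^2},\qquad\gamma=\frac{\varepsilon^4}{4h^2}.$$

*Construction.* Given an instance from Theorem C.1, let $\mathcal H\subset\mathbb R^{V\times[R]}$ be the subspace defined by
$$\sum_{i:\,\sigma_{e,v}(i)=j}a_{v,i}=\sum_{i:\,\sigma_{e,w}(i)=j}a_{w,i}\qquad\text{for all }e=(v,w)\in E,\ j\in[R']. \tag{5}$$
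Its orthogonal projector $P$ is rational and computable in polynomial time.

Use the block layout, with one block of length $b$ for each pair $(v,\omega)$. There are $|V|(2b)^R$ blocks. Column $s$ of block $(v,\omega)$ of $C$ is $P\sum_i\omega_i(s)\,e_{v,i}$. Substituting $a=\sqrt{|V|}\,PQ$ in (1) gives
$$\operatorname{sens}(C)=(2b)^R\sqrt{|V|}\cdot\mathrm{val},\qquad\mathrm{val}=\max_a\ \mathbb E_vF(a_v).$$
The maximum is over families $a_{v,i}\in\mathbb R^d$ satisfying (5) and $\mathbb E_v\|a_v\|^2\le1$. By Lemma C.2, $\mathrm{val}\le1$.

*Completeness.* The indicator of a satisfying labeling obeys (5). So a satisfiable instance has $\mathrm{val}=1$ in every dimension.

*Soundness.* Suppose that in some dimension a feasible $a$ has $\mathbb E_vF(a_v)>\tau+4\varepsilon$. Vertices with $\|a_v\|<\varepsilon$ contribute at most $\varepsilon$ to this average. So do those with $\|a_v\|>1/\varepsilon$, because $\mathbb E_v\|a_v\|^2\le1$. Vertices with $\max_i\|a_{v,i}\|\le\delta\|a_v\|$ contribute at most $\tau+\varepsilon$.

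Call the remaining vertices *good*. They contribute more than $\varepsilon$, and each has $F(a_v)\le1/\varepsilon$. They therefore form at least an $\varepsilon^2$ fraction of $V$. Each has a label $i$ with $\|a_{v,i}\|\ge\beta$.

Call a label *heavy* at $v$ if $\|a_{v,i}\|\ge\beta/(4\Delta)$. A good vertex has at most $h$ heavy labels. Call an edge *clean* if both endpoints are good and both of its maps are injective on heavy labels. By properties 1 and 3 and regularity, the fraction of clean edges is at least $\varepsilon^4/2-\gamma h^2=\varepsilon^4/4$.

Take a clean edge $(v,w)$ and a label at $v$ of norm at least $\beta$. No other label in its fibre is heavy, so the sum over that fibre has norm at least $3\beta/4$. By (5), the corresponding fibre at $w$ has the same sum. Its non-heavy labels contribute at most $\beta/4$, and it contains at most one heavy label. It therefore contains a label of norm at least $\beta/2$.

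Let each good vertex choose independently and uniformly among its labels of norm at least $\beta/2$. There are at most $4/(\varepsilon\beta)^2$ of these. Each clean edge is satisfied with probability at least $(\varepsilon\beta)^4/16$, so some labeling satisfies a $\zeta$ fraction of the edges. Thus the negative instances of Theorem C.1 have $\mathrm{val}\le\tau+4\varepsilon$ in every dimension.

*Normalization.* Choose a rational $\tau'\in[\tau+4\varepsilon,\tau+5\varepsilon]$ and output
$$X=\frac{(1-\varepsilon)\,C^\top C}{(2b)^{2R}\,|V|\,\tau'^2}+\frac\varepsilon nI.$$
Negative instances give $\operatorname{sens}^2(X)\le1$, and satisfiable ones give $\operatorname{sens}^2(X)>\alpha$. In both cases $\operatorname{sens}^2(X)=O(1)$, so $\operatorname{tr}X=O(n)$ by (2). Also $X\succeq(\varepsilon/n)I$. ∎

### C.2 From choosing a mechanism to certifying sensitivity

We use the matrix multiplicative weights bound [13]. Suppose $0\preceq M_j\preceq wI$ are $n\times n$ matrices and $0<\eta\le1$. Let $D_j$ be $\exp\big((\eta/w)\sum_{i<j}M_i\big)$ normalized to have trace 1. Then
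$$\lambda_{\max}\Big(\sum_{j\le T}M_j\Big)\le(1+\eta)\sum_{j\le T}\langle D_j,M_j\rangle+\frac{w\ln n}{\eta}. \tag{6}$$

**Proof of Theorem 5.** We may assume that $\alpha\ge1$ is rational. Put $\alpha'=(1+2\eta)\alpha$ and $\alpha''=(1+\eta)\alpha'+\eta$, where $\eta$ is rational and small enough that $\alpha''<\alpha_b$. Let $X$ be an instance of Theorem 4 with gap $\alpha''$. Set
$$K=X^{1/2},\qquad w=\alpha'n/\eta,\qquad T=\lceil w\ln n/\eta^2\rceil.$$

In round $j\le T$, compute a rational lower-triangular $A_j$ with
$$K\Big(D_j+\frac\eta nI\Big)K\preceq A_j^\top A_j\preceq K\Big(D_j+\frac{2\eta}nI\Big)K.$$
The two bounds differ by $(\eta/n)X$. It therefore suffices to round a Cholesky factor of their midpoint to an inverse-polynomial precision fixed in advance. Each $A_j$ has polynomial bit length and polynomial condition number.

Run the designer on $A_j$ to obtain $X_j$. If $\operatorname{tr}(A_jX_j^{-1}A_j^\top)>\alpha'$, reject. Otherwise put $M_j=KX_j^{-1}K$. Then $\langle D_j+(\eta/n)I,M_j\rangle\le\alpha'$, so $\langle D_j,M_j\rangle\le\alpha'$ and $M_j\preceq wI$. Accept if all $T$ rounds are completed.

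Suppose $\operatorname{sens}^2(X)\le1$. Then $\mathrm{OPT}(A_j)\le\operatorname{tr}(A_jX^{-1}A_j^\top)\le1+2\eta$, so no round rejects.

Conversely, suppose the algorithm accepts. By (6), $\frac1T\sum_jX_j^{-1}\preceq\alpha''X^{-1}$. Operator convexity of the inverse gives
$$X\preceq\alpha''\Big(\frac1T\sum_jX_j^{-1}\Big)^{-1}\preceq\frac{\alpha''}{T}\sum_jX_j.$$
Every $X_j$ has sensitivity at most 1, so $\operatorname{sens}^2(X)\le\alpha''$ in the designer's dimension. The algorithm thus decides the problem of Theorem 4 in polynomial time. ∎

### C.3 Arbitrary private algorithms

**Proof of Theorem 6.** Put $\chi=e^{2\rho}-1$ and fix a small $\eta\in(0,1)$. We build a randomized designer for workloads of polynomial condition number, with ratio arbitrarily close to $\alpha\chi/(2\rho)<\alpha_b$. Only such workloads were queried in App. C.2, so this suffices.

Draw $x$ uniformly from $\{1,\dots,2^s\}^n$ and let $\xi=A^{-1}M(A,x)-x$. Then $\mathbb E\|A\xi\|^2\le\alpha\,\mathrm{OPT}(A)/(2\rho)$. Since $\mathrm{OPT}(A)\le n\|A\|_F^2$, the quantity $\mathbb E\|\xi\|^2$ is polynomially bounded, uniformly in $s$. For a threshold $L$, define
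$$\psi(y)=y\,\mathbf 1_{\|y\|\le L},\qquad S=\mathbb E\,\psi(\xi)\psi(\xi)^\top.$$

Fix $u\in\{0,\pm1\}^n$ supported on a pattern, and let $\xi'=A^{-1}M(A,x+u)-x$. For each $x$, zCDP at order 2 bounds the $\chi^2$-divergence of $\xi'$ from $\xi$ by $\chi$. By joint convexity, the bound survives averaging over $x$. Cauchy–Schwarz then shows that $v=\mathbb E\psi(\xi')-\mathbb E\psi(\xi)$ satisfies $vv^\top\preceq\chi S$.

The laws of $x+u$ and $x$ are within total variation distance $n2^{-s}$. The same holds for $\xi'$ and $\xi+u$, so
$$\|v-u\|\le2Ln2^{-s}+\frac{\mathbb E\|\xi+u\|^2+\mathbb E\|\xi\|^2}{L}.$$
Choose $L$, and then $2^s$, polynomially large so that $\|v-u\|^2\le\eta^2/n$. For every such $u$,
$$uu^\top\preceq(1+\eta)vv^\top+(1+1/\eta)\|v-u\|^2I\preceq\Sigma_0:=(1+\eta)\chi S+\frac{2\eta}nI.$$

Because $\|\psi\|\le L$, polynomially many samples give, with probability at least $1-2^{-n}$, a rational $\Sigma$ with $\Sigma_0\preceq\Sigma\preceq\Sigma_0+(\eta/n)I$. Output $X=\Sigma^{-1}$. For $d=1$ the sensitivity is attained at one of the vectors $u$ above, so $\operatorname{sens}(X)\le1$. Moreover,
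$$\operatorname{tr}(A\Sigma A^\top)\le(1+\eta)\frac{\alpha\chi}{2\rho}\mathrm{OPT}(A)+\frac{3\eta}{n}\|A\|_F^2.$$
Any Gram matrix of sensitivity at most 1 has trace at most $n$, so its inverse dominates $I/n$. Hence $\|A\|_F^2/n\le\mathrm{OPT}(A)$. Taking $\eta$ small, and a union bound over the polynomially many calls, completes the proof. ∎

### C.4 Few epochs

**Proof of Proposition 5.1.** Expanding $\|CU\|_F^2$ gives
$$\operatorname{sens}^2(X)\le\max_\pi\sum_{s,t\in\pi}|X_{st}|\le\mathcal B(X),$$
as in [1].

For the other direction, fix $s$ and $\pi'$, and let $u$ carry the signs of $X_{st}$ on $\pi'$. Then
$$\sum_{t\in\pi'}|X_{st}|=\langle c_s,Cu\rangle\le\sqrt{X_{ss}}\,\operatorname{sens}(X).$$
By Cauchy–Schwarz and (2), $\sum_{s\in\pi}\sqrt{X_{ss}}\le\sqrt k\,\operatorname{sens}(X)$. Hence $\mathcal B(X)\le\sqrt k\,\operatorname{sens}^2(X)$.

Introduce variables bounding $|X_{st}|$. Apply (3) once to each row, and once more to the resulting row bounds. This expresses $\mathcal B(X)\le1$ by $O(n^2)$ linear inequalities. Minimizing $\operatorname{tr}(AX^{-1}A^\top)$ under this constraint is a semidefinite program, solvable as in Sec. 2. Its feasible points have sensitivity at most 1, and its value is at most $\sqrt k\,\mathrm{OPT}(A)$. ∎
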